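# Distinct Values Estimators That Ignore Multiplicities

Claude

*Autonomous unpublished manuscript*

## Abstract

Motwani and Vassilvitskii gave two sampling algorithms for finding the number $D$ of distinct values in a column whose distribution belongs to a known family. Both count the distinct values in the sample and discard how often each one occurred. We ask what this costs. For every family obtained by truncating a fixed nonincreasing sequence of weights, it costs almost nothing. Any adaptive algorithm that finds $D$ exactly can be replaced by a threshold on the distinct count. The replacement uses $O(1)$ times as many samples for all $D$ at once, and $1+o(1)$ times as many if the ratio of consecutive weights tends to 1. For approximation, their estimator is within an absolute constant factor of the best sample size, at every $D$ and every ratio error up to 2. For general monotone families the loss is at most quadratic, and it can be quadratic. We also show that the $\log D$ factor in their exact algorithm can fall to $\log\log D$ for some weights, and no lower for any.

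## 1 Introduction

A query optimizer often has to infer the number of distinct values in a column from a small sample. Charikar, Chaudhuri, Motwani and Narasayya [5] showed that this is hopeless for arbitrary data. Even if every value has probability at least $1/k$, a small constant error relative to $k$ takes $\Theta(k/\log k)$ samples [13, 15]. The estimators attaining this bound depend on the *multiplicities* in the sample: how many values appear once, how many twice, and so on.

Motwani and Vassilvitskii [12] assume instead that the data follow one of a known sequence of distributions $P_1,P_2,\dots$, where $P_D$ has $D$ values. They give an adaptive algorithm that finds $D$ exactly, and a fixed-sample estimator that they analyze for Zipfian data. Once the family is given, neither algorithm looks at a multiplicity. Could an algorithm that does look use far fewer samples?

For equally likely values it could not, because the distinct count is then a sufficient statistic [10]. The classical sequential procedures for that case are built on this count [8, 9]. For unequal probabilities sufficiency fails in general. The closest comparison we know is by Yi and You [16]. They study a different target, the missing mass, and determine how nearly uniform a population must be for the distinct count to retain minimax accuracy. We know of no such comparison for estimating $D$ in skewed families.

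Our benchmark is the best algorithm for the instance at hand that ignores the names of the values. This benchmark comes from competitive testing [1]. Blanc, Canonne and Waingarten [3] recently met it, up to polylogarithmic factors, for uniformity testing.

**1.1 Our Results** Call a family *proportional* if $P_D(i)$ is proportional to $w_i$ on $\{1,\dots,D\}$, for a fixed sequence $w_1\ge w_2\ge\dots>0$. Examples include Zipf and Zipf–Mandelbrot laws, power laws with an exponential cutoff or a distorted head, and geometric laws. We need no regularity of the weights, and our constant factors do not depend on them.

For exact counting, suppose that some algorithm succeeds on every $P_D$ within $m_D$ samples. We give an explicit threshold rule, of the form used in [12], that succeeds within $O(m_D)$ samples. If $w_{t+1}/w_t\to1$, as for every power law, it succeeds within $(1+o(1))m_D$ samples. Thus multiplicities do not even improve the leading constant. We also show that the least possible overhead over $1/P_{D+1}(D+1)$, among all proportional families, has order $\log\log D$.

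For approximate counting, suppose that some estimator achieves a given ratio error, at most 2, from $m$ samples for support sizes near $D$. Then the estimator of [12] achieves the same ratio error at $D$ from $O(m)$ samples. The proof also gives a formula, tight up to absolute constants, for the number of samples needed to tell any two members of the family apart.

On the wider class of monotone families considered in [12], $O(m^2)$ samples suffice, with the ratio error squared. The exponent in $m^2$ is optimal, even for algorithms that watch the distinct count after every sample.

Sections 2 and 3 fix the model and the algorithms. Section 4 treats exact counting, Section 5 treats approximation, and Section 6 proves the quadratic separation.

## 2 Preliminaries

The distribution $P_D$ satisfies $P_D(1)\ge\dots\ge P_D(D)>0$. Following [12], a family is *monotone* if $P_{D+1}(i)\le P_D(i)$ for all $i\le D$. It is *$c$-regular* if in addition $P_D(D)\le cP_{D+1}(D+1)$. A proportional family has $P_D(i)=w_i/W_D$, where $W_D=w_1+\dots+w_D$, and is monotone.

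An algorithm knows the family and draws independent samples from an unknown $P_D$. The name of a value says nothing about its rank, so the algorithm sees only the *pattern* of the sample, that is, which samples are equal. Given the multiset of multiplicities, the law of the pattern does not depend on the distribution.

Let $K_r$ be the number of distinct values among the first $r$ samples, and let $\mu_r(D)=E_DK_r$. Let $d_m(t,D)$ be the total variation (TV) distance between the patterns of $m$ samples from $P_t$ and from $P_D$. The *ratio error* of $\widehat D$ is $\max(\widehat D/D,D/\widehat D)$. When comparing $t<D$, we call the values $1,\dots,t$ *old* and the others *new*. All implicit constants in our results are absolute. We will use the fact that a Poisson variable with integer mean has that mean as a median [7].

The first lemma is a special case of a theorem of Wong and Yue [14].

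**LEMMA 2.1.** *In a monotone family, $\Pr_D[K_r\le y]$ is nonincreasing in $D$.*

*Proof.* We pass from $P_D$ to $P_{D+1}$ by moving mass from one value at a time to the value $D+1$, which never becomes heavier than the donor. For one such move, condition on which samples fall on these two values, and on all the other samples. If $k\ge1$ samples fall on the pair, both values appear with probability $1-v^k-(1-v)^k$, where $v\le1/2$ is the share of the lighter one. This is nondecreasing in $v$. ∎

The second lemma says that one light value is hard to notice among heavier ones. Its proof uses the standard device of extracting a Bernoulli component from each summand [2, 11]. Write $[X]$ for the multiset of nonzero entries of a vector $X$.

**LEMMA 2.2.** *Let $X_1,\dots,X_t$ be independent Poisson variables with means $\lambda_1\ge\dots\ge\lambda_t>0$. Put*
$$V=\sum_i\min(1,\lambda_i)e^{-\lambda_i},\qquad \gamma=\min(1,\lambda_t).$$
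*Let $Z$ be an independent Poisson variable of mean $\nu\le v\lambda_t$, where $0\le v\le1$, conditioned to be positive ($Z=1$ if $\nu=0$). Then*
$$\mathrm{TV}([X],[X]+\{Z\})\le(2V)^{-1/2},\qquad \mathrm{TV}([X],[X]+\{Z+1\})\le((1-v)\gamma V)^{-1/2}.$$

*Proof.* Let $Y$ be an independent positive integer variable. Suppose that $\Pr[X_i=0]\ge\beta_i$ and $\Pr[X_i=k]\ge\beta_i\Pr[Y=k]$ for all $k\ge1$. We can generate $X_i$ by declaring it active with probability $2\beta_i$, in which case a fair coin sets it to 0 or to a fresh copy of $Y$.

Condition on the active set, of size $N$, and on the inactive variables. Then $[X]$ is a fixed multiset together with $\mathrm{Bin}(N,1/2)$ copies of $Y$. Adding one more copy changes its law by at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Moreover
$$E\frac1{N+1}=\int_0^1\prod_i(1-2\beta_is)\,ds\le\frac1{2\sum_i\beta_i}.$$
Hence $\mathrm{TV}([X],[X]+\{Y\})\le(2\sum_i\beta_i)^{-1/2}$.

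Since $\Pr[Z=k]\le\nu^{k-1}/k!$, for $Y=Z$ we may take $\beta_i=\min(1,\lambda_i)e^{-\lambda_i}$. For $k\ge2$,
$$\Pr[Z+1=k]\le kv^{k-2}\frac{\lambda_i^{k-2}}{k!}\le\frac2{1-v}\cdot\frac{\lambda_i^{k-2}}{k!}.$$
So for $Y=Z+1$ we may multiply each $\beta_i$ by $(1-v)\gamma/2$. ∎

## 3 Estimators

The adaptive algorithm is specified by an integer function $Stop$.

> **Algorithm 1** Threshold Count
>
> For $r=1,2,\dots$, draw a sample. If $r\ge Stop(K_r)$, output $K_r$ and halt.

The Exact Count algorithm of [12] has this form, with $Stop(t)=6\ln(t+1)/P_{t+1}(t+1)$ and the test made at geometrically spaced times. It uses $O(\log D/P_D(D))$ samples on $c$-regular families, for fixed $c$. The lower bound in [12] concerns the uniform family.

The fixed-sample estimator, called ZE in [12], matches the distinct count to its expectation. Let $n\ge D$ be any upper bound, such as the number of rows. None of our bounds depends on $n$.

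> **Algorithm 2** ZE
>
> Draw $r\ge2$ samples. Output the least $\widehat D\le n$ that minimizes $|K_r-\mu_r(\widehat D)|$.

The analysis in [12] covers Zipfian families and sample sizes around $1/P_D(D)$. We compare both algorithms with competitors that see the whole pattern and may use randomness and unlimited computation.

## 4 Exact Algorithm

Throughout this section the family is proportional. Put
$$u_t=\frac{W_t}{w_{t+1}}=\frac1{P_{t+1}(t+1)}-1\ \ge\ t.$$

**DEFINITION 4.1.** *An adaptive algorithm meets the integer budget $(m_t)$ if, for every $D$, with probability at least $2/3$ on $P_D$ it outputs $D$ within $m_D$ samples. The overhead of the budget is $h_t=m_t/u_t$.*

**4.1 Analysis** We start with a constraint on all budgets.

**LEMMA 4.1.** *If $(m_t)$ is met, then $\sum_{t<D}(W_t/W_D)^{m_t}\le1/2$ for every $D$. In particular $h_t\ge\ln2$.*

*Proof.* On $P_D$, the first $m_t$ samples all lie in $\{1,\dots,t\}$ with probability $(W_t/W_D)^{m_t}$. Given this, they are samples from $P_t$, and the output is $t$ with probability at least $2/3$. Wrong outputs have total probability at most $1/3$, which proves the inequality. Taking $D=t+1$ gives $2\le(1+1/u_t)^{m_t}\le e^{h_t}$. ∎

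Now let each value $i\le D$ arrive in an independent Poisson process of rate $w_i$. The successive arrivals are independent samples from $P_D$, and they are independent of the arrival times. Let $K(\tau)$ be the distinct count at time $\tau$. The median fact gives, for integer $r$,
$$\Pr_D[K_r\le t]\le2\Pr_D[K(\tau)\le t]\qquad\text{whenever } r\ge\tau W_D.\tag{4.1}$$
Call an event *observable at time $\tau$* if it is determined by the pattern up to that time and by independent coins.

**LEMMA 4.2.** *Let $t<D$ and $x\ge1$, and suppose that $\epsilon=\sum_{i\le t}e^{-\tau w_i}\le e^{-x}$. Let $\mathcal E$ be observable at time $\tau$, with $\Pr_t[\mathcal E]\ge1/2+\epsilon$. Then for $0\le\Delta\le\tau$,*
$$\Pr_D[K(\tau+\Delta)\le t]\le4e\cdot e^{-(\Delta-3\tau/x)(W_D-W_t)}\Pr_D[\mathcal E].$$

The distinct count is fooled when new values take the places of old values that have not yet appeared. A competitor might hope to detect this from the multiplicities. The lemma says that waiting slightly longer does just as well.

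*Proof.* For $1\le j\le D-t$ put $\nu_j=\tau w_{t+j}$ and $c_j=e^{\nu_j}-1$, and let $\nu=\sum_j\nu_j$. Let $\ell$ be the largest $j$ with $\epsilon c_j\ge j$, or 0 if there is none. Put $\Pi=\prod_{j\le\ell}(\epsilon c_j/\ell)$. It suffices to show that
$$\Pr_D[\mathcal E]\ge\tfrac14e^{-\nu}\Pi,\qquad \Pr_D[K(\tau+\Delta)\le t]\le e^{1-\nu-\Delta(W_D-W_t)+3\nu/x}\,\Pi.$$

*The first inequality.* If $\ell=0$, consider only the case that no new value arrives. Otherwise assign each old value independently and uniformly to one of the groups $G_1,\dots,G_\ell$. Let $X$ be the vector of counts at time $\tau$, and let $\mathcal S$ be the event that all old counts are positive. The conditional probability of $\mathcal E$ given $X$ is a function $f([X])$, the same under $P_t$ and $P_D$.

Fix the groups and a vector of positive old counts, with no new value present. For each $j\le\ell$, either do nothing, or move the entire count of one $i\in G_j$ to the value $t+j$. This preserves $[X]$. The resulting vector determines both the original vector and the moves. Each move multiplies the probability by $\xi_{ij}=(w_{t+j}/w_i)^{X_i}\in[0,1]$. Summing over all choices and averaging over the groups gives
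$$\Pr_D[\mathcal E]\ge e^{-\nu}E_t[f\,1_{\mathcal S}\,\Lambda],\qquad \Lambda=\prod_{j\le\ell}(1+Y_j),\quad Y_j=\sum_{i\in G_j}\xi_{ij}.$$

Given $\mathcal S$, the old counts are independent, and $E[\xi_{ij}\mid\mathcal S]=c_j/(e^{\tau w_i}-1)\ge c_je^{-\tau w_i}$. Since $s^\xi\le1-(1-s)\xi$ for $s,\xi\in[0,1]$, independence over $i$ yields
$$E_t[\Lambda^{-1}\mid\mathcal S]=\int_{[0,1]^\ell}E_t\Big[\prod_js_j^{Y_j}\,\Big|\,\mathcal S\Big]ds\le\int_{[0,1]^\ell}e^{-\sum_j(1-s_j)\epsilon c_j/\ell}\,ds\le\frac1\Pi.$$
Also $E_t[f1_{\mathcal S}]\ge1/2$. By Cauchy–Schwarz, $E_t[f1_{\mathcal S}\Lambda]\ge\Pi/4$.

*The second inequality.* Put $z=(\ell+1)/\epsilon$ and $z'=ze^{\Delta w_{t+1}}$. The probability is at most $E_D[(z')^{t-K(\tau+\Delta)}]$, which factors over the values. The old values contribute at most
$$\prod_{i\le t}\big(1+z'e^{-(\tau+\Delta)w_i}\big)\le e^{z\epsilon}=e^{\ell+1}.$$
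With $\nu_j'=(\tau+\Delta)w_{t+j}\le2\nu_j$, the value $t+j$ contributes
$$e^{-\nu'_j}+(1-e^{-\nu'_j})/z'\le e^{-\nu'_j}(1+2c_j/z).$$
For $j\le\ell$ we have $\epsilon c_j\ge\ell$ and $\nu_j\ge x$. Hence
$$e(1+2c_j/z)\le3e\cdot\epsilon c_j/\ell\le e^{3\nu_j/x}\epsilon c_j/\ell.$$
For $j>\ell$ we have $c_j\le c_{\ell+1}<z$, so convexity gives $c_j/z\le\nu_j/\ln(1+z)\le\nu_j/x$. Hence $1+2c_j/z\le e^{3\nu_j/x}$. Multiplying these bounds finishes the proof. ∎

**THEOREM 4.1.** *Suppose that some algorithm $\mathcal A$ meets the budget $(m_t)$. Let $L\ge10$ and*
$$Stop(t)=\Big\lceil\big(1+2/\sqrt t\big)\big(m_t+12\sqrt{m_tu_t}+12Lu_t\big)\Big\rceil.$$
*Then on every $P_D$, Algorithm 1 outputs $D$ within $Stop(D)$ samples with probability at least $1-31e^{-L}$.*

*Proof.* Fix $t$. Put $x=\sqrt{h_t}+L$ and $\tau_a=(h_t+ax)/w_{t+1}$. Let $\mathcal E_a$ be the event that $\mathcal A$ has output $t$ by time $\tau_a$.

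On $P_t$, the number of arrivals by time $\tau_4$ is Poisson with mean $m_t+4xu_t$. By Chebyshev's inequality it is below $m_t$ with probability at most $(x^2+4x)/(16x^2)<0.1$. Thus $\Pr_t[\mathcal E_4]\ge0.6$, whereas $\Pr_{t+1}[\mathcal E_4]\le1/3$. The difference exceeds $1/4$, so Lemma 2.2 gives $V\le8$. All the old means exceed 1, and therefore
$$\sum_{i\le t}e^{-\tau_4w_i}\le8,\qquad \sum_{i\le t}e^{-\tau_6w_i}\le8e^{-2x}\le e^{-x}.\tag{4.2}$$

Apply Lemma 4.2 to $\mathcal E_6$, with $\tau=\tau_6$ and $\Delta=6x/w_{t+1}$. Here $(\Delta-3\tau/x)w_{t+1}\ge3x-18\ge L$. So for every $k>t$,
$$\Pr_k[K(\tau_{12})\le t]\le4e\cdot e^{-L(W_k-W_t)/w_{t+1}}\Pr_k[\mathcal A\text{ outputs }t].$$

Given $D>t$, let $k\le D$ be largest with $W_k\le(1+2/\sqrt t)W_t$. Since $u_t\ge t$, we have $k>t$. Also $Stop(t)\ge\tau_{12}W_k$. If $k<D$, then $W_k-W_t>2W_t/\sqrt t-w_{t+1}\ge\sqrt t\,w_{t+1}$. In both cases, Lemma 2.1 and (4.1) give
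$$\Pr_D[K_{Stop(t)}\le t]\le8e\big(e^{-L}\Pr_D[\mathcal A\text{ outputs }t]+e^{-L\sqrt t}\big).$$

Algorithm 1 can output $t$ only if $K_{Stop(t)}\le t$. Summing over $t<D$, it gives a wrong answer with probability at most $8e(1/3+1.02)e^{-L}<30e^{-L}$. By (4.2) with $t=D$, all $D$ values appear within $Stop(D)$ samples except with probability $e^{-L}$. If they do, the algorithm has halted by then. ∎

**COROLLARY 4.1.** *In Theorem 4.1, $Stop(D)=O(Lm_D)$. If $w_{t+1}/w_t\to1$ and $L$ is fixed, then $Stop(D)=(1+o(1))m_D$.*

*Proof.* Up to rounding, $Stop(t)/m_t=(1+2/\sqrt t)(1+12/\sqrt{h_t}+12L/h_t)$, and $h_t\ge\ln2$. This gives the first claim. The first part of (4.2), with $L=10$, gives
$$\#\{i\le t:\ w_i\le2w_{t+1}\}\le8e^{2(h_t+4\sqrt{h_t}+40)}=e^{O(h_t)}.\tag{4.3}$$
If $w_{t+1}/w_t\to1$, the left side tends to infinity, and so does $h_t$. ∎

The overhead of Exact Count is logarithmic. Inequality (4.3) penalizes weights that fall slowly, and Lemma 4.1 penalizes weights that fall quickly. Balancing the two gives the least possible overhead.

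**THEOREM 4.2.** *No proportional family admits a budget with overhead $o(\log\log t)$. On some 6-regular proportional family, Algorithm 1 meets a budget with overhead $O(\log\log t)$.*

*Proof.* Suppose that $h_t=o(\log\log t)$. By (4.3), for large $J$ at most $\sqrt{\ln J}\le J/2$ indices $i\le J$ have $w_i\le2w_J$. Fix a large $t$. For $k\ge0$, let block $k$ consist of the indices $j>t$ with $2^{-k-1}<w_j/w_{t+1}\le2^{-k}$. By induction, block $k$ has no index beyond $2^{k+1}t$, and so has at most $\sqrt{\ln(2^{k+1}t)}$ members. Summing over blocks, $W_D-W_t=O(w_{t+1}\sqrt{\ln t})$ for all $D>t$. Hence
$$(W_t/W_D)^{m_t}\ge e^{-O(h_t\sqrt{\ln t})}\ge1/t.$$
This contradicts Lemma 4.1 as $D\to\infty$.

For the second claim, let $g_t=\ln(t+2)$, $w_1=1$ and $w_{t+1}=w_te^{-1/g_t}$. The total weight $W$ is finite, and $P_t(t)/P_{t+1}(t+1)\le2e<6$. Put
$$\sigma_t=(\ln g_t+15)/w_{t+1},\qquad Stop(t)=\lceil\sigma_tW\rceil=O(u_t\log\log t).$$
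For $i\le t$ we have $w_i/w_{t+1}\ge1+(t+1-i)/g_t$, so $\sum_{i\le t}e^{-\sigma_tw_i}\le e^{-15}$. For $1\le j\le\lceil g_t\rceil$ we have $w_{t+j}\ge w_{t+1}/e$, so $\sigma_tw_{t+j}\ge5$. Therefore
$$\Pr_D[K(\sigma_t)\le t]\le E_D\,e^{5(t-K(\sigma_t))}\le e\,(2e^{-5})^{\min(D-t,\,g_t)}.$$
By (4.1), the algorithm fails to output $D$ within $Stop(D)$ samples with probability at most
$$2e\sum_{k\ge1}(2e^{-5})^k+2e\sum_{t\ge1}(t+2)^{\ln2-5}+e^{-15}<1/3.\qquad∎$$

## 5 Approximate Algorithm

In this section the family is monotone. For a pair $t<D$, write $p=P_t$ and $q=P_D$, and define
$$\eta=\sum_{j>t}q_j,\qquad U=\sum_{j>t}\min(1,rq_j),\qquad \rho_m=\sum_{i\le t}(p_i-q_i)\min(1,mp_i),$$
$$a_m=\sum_{i\le t}p_i\min(1,mp_i),\qquad b_m=\sum_{i\le t}p_ie^{-2mp_i}.$$
Roughly, $a_m$ is the mass seen after $m$ samples and $b_m$ is the mass not yet seen. In a proportional family $q_i=(1-\eta)p_i$ for $i\le t$, so $\rho_m=\eta a_m$.

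Let $M_k=(\mu_r(t)+\mu_r(k))/2$, and put
$$\mathrm{err}_r(t,D)=\min_{t<k\le D}\max\big(\Pr_t[K_r\ge M_k],\ \Pr_D[K_r\le M_k]\big).$$
Lemma 5.1 below shows that $\mu_r$ is strictly increasing. So $\mathrm{err}_r(t,D)$ bounds both $\Pr_t[\widehat D\ge D]$ and $\Pr_D[\widehat D\le t]$. By Lemma 2.1,
$$\mathrm{err}_r(t,D)\le\mathrm{err}_r(t,k)\qquad(t<k\le D).\tag{5.1}$$

**5.1 Analysis of the Distinct Count** We first bound the gap between the means, and then compare it with the variances.

**LEMMA 5.1.** *For $r\ge2$, $\ \mu_r(D)-\mu_r(t)\ge U\rho_r/(30\eta)$.*

*Proof.* Let $\psi(x)=r(1-x)^{r-1}$. Differentiating the expected distinct count along the segment from $p$ to $q$ gives
$$\mu_r(D)-\mu_r(t)=\sum_{i\le t<j}\frac{(p_i-q_i)q_j}\eta\int_0^1\big[\psi(vq_j)-\psi((1-v)p_i+vq_i)\big]\,dv.$$
The integrand is nonnegative, since $q_j\le q_i\le p_i$. Suppose that $v\le\frac14\min(1,1/(rq_j))$. Then $\psi(vq_j)\ge3r/4$, and the two arguments of $\psi$ differ by at least $p_i/2$. So the integrand is at least
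$$\tfrac34r\big(1-e^{-rp_i/4}\big)\ge\tfrac3{20}r\min(1,rp_i).$$
Integrating over this range and summing proves the lemma. ∎

Light new values can contribute too much variance. The next lemma lets us remove them using (5.1).

**LEMMA 5.2.** *For some $k$ with $t<k\le D$, the quantities $q',\eta',U',\rho_r'$ of the pair $(t,k)$ satisfy*
$$\eta'\ge\frac\eta2,\qquad\frac{\rho'_r}{\eta'}=\frac{\rho_r}\eta,\qquad\sum_{j>t}\min(1,rq'_j)e^{-rq'_j}\le\frac{11U'^2}{r\eta}.$$

*Proof.* Put $T=r\eta$. If $U\ge T/8$, take $k=D$. Otherwise, for each integer $\ell\ge1$ let $N_\ell$ count the new values with $rq_j\ge\ell$. Call $\ell$ *thin* if $N_\ell<T/(8\ell^3)$. The terms $rq_j$, $j>t$, that are below 1 or have thin integer part sum to less than
$$\frac T8+\sum_{\ell\ge1}\frac{(\ell+1)T}{8\ell^3}<\frac T2.$$
So some $\ell$ is not thin. Take the least such $\ell$, and let $k=t+N_\ell$. Every value beyond $k$ was counted in the sum above. Since $q'_j\ge q_j$ for $j\le k$, we get $\eta'\ge\eta/2$ and $U'=N_\ell$. The sum in the statement is at most $N_\ell e^{-\ell}\le8\ell^3e^{-\ell}U'^2/T\le11U'^2/T$. Finally $rp_t\ge rq_{t+1}\ge1$, so both ratios equal 1. ∎

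**LEMMA 5.3.** *Let $B=\sum_{i\le t}p_ie^{-rq_i/2}$. Then*
$$\mathrm{err}_r(t,D)=O\Big(\frac{\min(a_r,\ B+\eta)}{r\rho_r^2}\Big).$$

*Proof.* Under any distribution $\pi$, the indicators that two different values appear have nonpositive covariance. Hence $\mathrm{Var}\,K_r\le\sum_i\min(1,r\pi_i)e^{-r\pi_i}$.

Take $k$ from Lemma 5.2 and put $\kappa=\max(1,rq'_t)$, so that $U'\ge r\eta/(2\kappa)$. Let $\pi$ be $p$ or $q'$. For an old value $i$ and $y=r\pi_i$,
$$\kappa^2\min(1,y)e^{-y}\le y\max(1,y)e^{-y}\le ye^{-y/2}\le rp_ie^{-rq_i/2}.$$
The old values thus contribute at most $rB/\kappa^2\le4BU'^2/(r\eta^2)$. With Lemma 5.2, both variances are at most $11U'^2(B+\eta)/(r\eta^2)$. By Lemma 5.1 the means differ by at least $U'\rho_r/(30\eta)$. Chebyshev's inequality and (5.1) give the bound with $B+\eta$.

If $rp_t\ge1$, then $a_r=1\ge(B+\eta)/2$ and we are done. Otherwise $U=r\eta$, so $\mu_r(D)-\mu_r(t)\ge r\rho_r/30$. Let $N$ be the number of samples whose value occurs more than once, so that $r-K_r\le N\le2(r-K_r)$. The Efron–Stein inequality [4, Theorem 3.1] bounds $\mathrm{Var}\,K_r$ by $\sum_sE(K_r-Z_s)^2$, for any functions $Z_s$ of the samples other than the $s$th. Taking $Z_s$ to be one plus their distinct count gives $\mathrm{Var}\,K_r\le EN$. Now $E_tN\le ra_r$, and by Lemma 2.1, $E_DN\le2E_t(r-K_r)\le2ra_r$. Chebyshev's inequality gives the bound with $a_r$. ∎

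**5.2 Analysis of the Full Pattern** We next limit what any competitor can see.

**LEMMA 5.4.** $d_m(t,D)\le2m\rho_m$.

*Proof.* Draw $m$ samples from $p$. Replace each sample of value $i$, with probability $1-q_i/p_i$, by a new value $j$ chosen with probability $q_j/\eta$. The result is a sample from $q$. The pattern changes only if a replaced sample shares its value with another sample, before or after the replacement. For a given replacement of $i$ by $j$, this has probability at most $\min(1,mp_i)+\min(1,mq_j)\le2\min(1,mp_i)$. Take a union bound. ∎

For proportional families there is a second bound, whose square is linear in $m$.

**LEMMA 5.5.** *If the family is proportional and $\eta\le3/4$, then $d_m(t,D)=O\big(\eta\sqrt{ma_m/b_m}\big)$.*

*Proof.* For $v\in[0,1]$, let $X$ have independent Poisson entries, with means $\lambda_i=m(1-v\eta)p_i$ for old $i$ and $mvq_j\le v\lambda_t$ for new $j$. The means sum to $m$.

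Fix a set $\mathcal E$ of patterns of length $m$. Let $f(X)$ be the probability that a randomly ordered sample with counts $X$ has length at least $m$ and begins with a pattern in $\mathcal E$. This depends only on $[X]$. Put $F(v)=Ef(X)$. By the median fact,
$$|\Pr_D[\mathcal E]-\Pr_t[\mathcal E]|\le2|F(1)-F(0)|.$$

Let $f^+(X)$ be the value of $f$ at $[X]+\{1\}$, and let $e_i$ denote a unit vector. Since the derivatives of the means sum to zero,
$$F'(v)=m\sum_{j>t}q_jE[f(X+e_j)-f^+(X)]+\frac\eta{1-v\eta}\sum_{i\le t}\lambda_iE[f^+(X)-f(X+e_i)].\tag{5.2}$$
Each difference vanishes when the incremented count is zero. Take $V$ and $\gamma$ as in Lemma 2.2, and let $A=\sum_{i\le t}\lambda_i(1-e^{-\lambda_i})$. From $mp_i/4\le\lambda_i\le mp_i$ we get
$$A\le ma_m,\qquad\gamma\le a_m,\qquad V\ge\sum_{i\le t}\lambda_ie^{-2\lambda_i}\ge mb_m/4.$$

Consider a new value $j$. Its count is positive with probability at most $\gamma$. Given this, we must compare $Y+\{Z+1\}$ with $Y+\{Z,1\}$, where $Y$ is the multiset of the other counts and $Z$ is as in Lemma 2.2. Three applications of that lemma bound the distance by $3((1-v)\gamma V)^{-1/2}$. So the first term of (5.2) has absolute value at most
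$$6\eta\sqrt{\frac{ma_m}{(1-v)b_m}}.$$

For the old values we use the Poisson identity $\lambda_iE\,g(X+e_i)=E[X_ig(X)]$, familiar from the Stein–Chen method [6]. It turns the second sum into $E[S_1f^+]-E[S_2f]$, where
$$S_1=\sum_{i\le t}\lambda_i1\{X_i\ge1\},\qquad S_2=\sum_{i\le t}X_i1\{X_i\ge2\}.$$
Both have mean $A$. Their summands have variances $\lambda_i^2e^{-\lambda_i}(1-e^{-\lambda_i})$ and at most $\lambda_i(1-e^{-\lambda_i})+2\lambda_i^2e^{-\lambda_i}$, respectively. Thus $\mathrm{Var}\,S_1\le A$ and $\mathrm{Var}\,S_2\le3A$. Using Lemma 2.2 with $Z=1$, and $a_m,b_m\le1$,
$$|E[S_1f^+]-E[S_2f]|\le3\sqrt A+A|Ef^+-Ef|\le3\sqrt A+\frac A{\sqrt{2V}}=O\big(\sqrt{ma_m/b_m}\big).$$
Since $(1-v)^{-1/2}$ is integrable on $[0,1]$, integrating (5.2) proves the lemma. ∎

**5.3 Optimality** The two analyses meet at the quantity
$$I_m(t,D)=\frac{m\eta^2a_m}{b_m+\eta}.$$

**LEMMA 5.6.** *Let $r\ge16m$. In a monotone family, $\mathrm{err}_r\cdot d_m^2=O(m^2/r)$. In a proportional family,*
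$$d_m^2=O(I_m)\qquad\text{and}\qquad\mathrm{err}_r=O\big(m/(rI_m)\big).$$

*Proof.* The first claim follows from Lemmas 5.3 and 5.4, since $\rho_m\le\rho_r$.

Let the family be proportional, and suppose first that $\eta\le3/4$. Lemma 5.4 gives $d_m^2\le d_m\le2m\eta a_m$. Together with Lemma 5.5 this gives $d_m^2=O(I_m)$. In Lemma 5.3 we have $B\le b_m$, because $q_i\ge p_i/4$. Since $2\min(1,y)+e^{-2y}\ge1$, we have $2a_r+b_m\ge1$. Hence $\min(a_r,b_m+\eta)\le3a_r(b_m+\eta)$. Substituting $\rho_r=\eta a_r$ and using $a_r\ge a_m$ gives the bound on $\mathrm{err}_r$.

Now suppose that $\eta>3/4$. Every pair with $\eta\ge1/2$ has $I_m=\Theta(ma_m)$, so Lemma 5.4 gives $d_m^2=O(I_m)$. Let $k$ be least with $W_k\ge2W_t$. Since $W_k\le2W_{k-1}$, the pair $(t,k)$ has new mass between $1/2$ and $3/4$, and it has the same $a_m$. Apply the previous case to this pair and use (5.1). ∎

**THEOREM 5.1.** *Let $1\le\alpha\le2$. Suppose that some estimator using $m$ samples has ratio error at most $\alpha$, with probability at least $2/3$, on each $P_j$ with $D/\alpha^2-1\le j\le\alpha^2D+1$. Run ZE on $r$ samples from $P_D$.*

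1. *If the family is proportional, its ratio error is at most $\alpha$ with probability $1-O(m/r)$.*
2. *If the family is monotone, its ratio error is at most $\alpha^2$ with probability $1-O(m^2/r)$.*

*Proof.* We may assume that $r\ge16m$. Any two indices in the given range whose ratio exceeds $\alpha^2$ have $d_m\ge1/3$, since no answer is correct for both. For part 2, apply Lemma 5.6 to $D$ and the nearest such index on each side, where one exists.

For part 1 it suffices to bound $\mathrm{err}_r(t,k)$ for the pairs $(t,k)=(D,\lfloor\alpha D\rfloor+1)$ and $(\lceil D/\alpha\rceil-1,D)$. The second pair is needed only if $t\ge1$. In both cases $k>\alpha t$. Let $t^+=\lfloor\alpha^2t\rfloor+1$. Both $t$ and $t^+$ lie in the given range, so $I_m(t,t^+)=\Omega(1)$ by Lemma 5.6.

Since $\alpha^2-1\le3(\alpha-1)$, we have $t^+-t\le3(k-t)$. The weights are nonincreasing, so the new mass of $(t,k)$ is at least a third of that of $(t,t^+)$. Hence $I_m(t,k)\ge I_m(t,t^+)/9=\Omega(1)$, and Lemma 5.6 gives $\mathrm{err}_r(t,k)=O(m/r)$. ∎

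The competitor has to be correct on some neighbors of $D$, as otherwise it could simply output $D$.

**COROLLARY 5.1.** *In a proportional family, the least $m$ with $d_m(t,D)\ge1/3$ is within absolute constant factors of*
$$m_0=\min\{m:\ m\eta^2a_m\ge b_m+\eta\}.$$

*Proof.* The ratio $I_m/m$ is nondecreasing, so $I_m\le2m/m_0$ for $m<m_0$. By Lemma 5.6, $d_m\ge1/3$ then forces $m=\Omega(m_0)$. The same lemma gives $\mathrm{err}_r\le1/3$ for some $r=O(m_0)$. ∎

For equal weights this recovers the familiar orders $\sqrt t$ when $D=2t$ and $t\log t$ when $D=t+1$.

The next corollary says that the distinct count is approximately sufficient. From $K_r$ alone one can simulate the whole pattern of a smaller sample, by drawing from $P_{\widehat D}$.

**COROLLARY 5.2.** *The expectation $E_D\,d_m(\widehat D,D)$ is $O(\sqrt{m/r})$ in a proportional family and $O(m/\sqrt r)$ in a monotone family.*

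*Proof.* Assume $r\ge16m$, and let $\beta$ be $m/r$ or $m^2/r$ respectively. Apply Lemma 5.6 to $D$ and the nearest index $j$ on each side with $d_m(j,D)>y$. This gives $\Pr_D[d_m(\widehat D,D)>y]=O(\min(1,\beta/y^2))$. Integrate over $y$. ∎

## 6 A Family Where Multiplicities Help

The quadratic bound cannot be improved, even under the regularity assumption of [12].

**THEOREM 6.1.** *There is a 5-regular family with the following two properties for all large $D$.*

1. *A single algorithm attains ratio error at most 2 on $P_D$ within $O(D^{1/3})$ samples, with probability at least $2/3$.*
2. *An algorithm that sees only $K_1,\dots,K_r$ needs $r=\Omega(D^{2/3})$ to attain ratio error at most 4, with probability at least $2/3$, on both $P_D$ and $P_{17D}$.*

*Proof.* Let $P_1=(1)$ and $P_2=(\frac12,\frac12)$. For $D\ge3$ let
$$P_D=(\tfrac12,x_D,y_D,\dots,y_D),\qquad x_D=\frac{(D-1)^{-1/3}}2,\qquad y_D=\frac{1-(D-1)^{-1/3}}{2(D-2)}.$$
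We have $y_D\le x_D$, because $x_D\ge1/(2(D-1))$. The sequence $y_D$ decreases, because $2y_D$ is the slope of the chord of the concave function $1-s^{-1/3}$ between $1$ and $D-1$. Also $y_3>1/10$ and $y_D\le2y_{D+1}$. So the family is 5-regular.

For part 1, sample until two values have each appeared 1000 times. If this takes $T$ samples, output $1+(T/2000)^3$. By Chebyshev's inequality, with probability at least $0.9$ value 2 makes its 1000th appearance within 10% of time $1000/x_D=O(D^{1/3})$. With probability $1-o(1)$, value 1 gets there earlier and no other value has repeated by then. When both events hold, the output has ratio error below 2.

For part 2, let $r\le cD^{2/3}$ with $c\le1$. Let $S$ be the first time that value 1 appears, and let $\mathcal G$ be the event that the earlier samples are all distinct. Under both $P_D$ and $P_{17D}$, the time $S$ is geometric with parameter $1/2$, and $\mathcal G$ fails with probability at most $x_DE[S^2]=o(1)$.

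Condition on $S$ and $\mathcal G$. Then $K_s=s$ for $s\le S$. At each later step up to $r$, the probability of a previously unseen value, given the entire past, lies in $[\frac12-\xi,\frac12]$. Here
$$\xi=x_D+ry_D=O(D^{-1/3}).$$
This holds under both distributions, and it remains true given only the past distinct counts. By the chain rule, the Kullback–Leibler divergence between the two conditional laws of $(K_1,\dots,K_r)$ is $O(r\xi^2)=O(c)$. By Pinsker's inequality, the unconditional laws are at distance $O(\sqrt c)+o(1)$. This is below $1/3$ for small $c$, while no answer has ratio error at most 4 for both $D$ and $17D$. ∎

**6.1 Discussion** The value of multiplicities depends on where new values get their mass. When every old value gives up the same fraction, the distinct count is nearly as informative as the whole sample, however irregular the weights. When a single rare value gives it up, that value's multiplicity can be quadratically more efficient.

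Like the analysis in [12], our results assume that the family is known exactly. We have not determined the best constant in Theorem 5.1, nor whether thresholds on the distinct count compete with all adaptive algorithms when only an approximation is required.

## References

[1] Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Pan, S. Competitive closeness testing. In *Proceedings of COLT*, 2011.

[2] Barbour, A.D., and Xia, A. Poisson perturbations. *ESAIM: Probability and Statistics* 3(1999): 131–150.

[3] Blanc, G., Canonne, C.L., and Waingarten, E. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

[4] Boucheron, S., Lugosi, G., and Massart, P. **Concentration Inequalities.** Oxford University Press, 2013.

[5] Charikar, M., Chaudhuri, S., Motwani, R., and Narasayya, V. Towards estimation error guarantees for distinct values. In *Proceedings of PODS*, 2000, pp. 268–279.

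[6] Chen, L.H.Y. Poisson approximation for dependent trials. *Annals of Probability* 3(1975): 534–545.

[7] Choi, K.P. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS* 121(1994): 245–251.

[8] Christman, M.C., and Nayak, T.K. Sequential unbiased estimation of the number of classes in a population. *Statistica Sinica* 4(1994): 335–352.

[9] Darling, D.A., and Robbins, H. Finding the size of a finite population. *Annals of Mathematical Statistics* 38(1967): 1392–1398.

[10] Harris, B. Statistical inference in the classical occupancy problem: unbiased estimation of the number of classes. *Journal of the American Statistical Association* 63(1968): 837–847.

[11] Mineka, J. A criterion for tail events for sums of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 25(1973): 163–170.

[12] Motwani, R., and Vassilvitskii, S. Distinct values estimators for power law distributions. In *Proceedings of ANALCO*, 2006.

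[13] Valiant, G., and Valiant, P. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of STOC*, 2011.

[14] Wong, C.K., and Yue, P.C. A majorization theorem for the number of distinct outcomes in $N$ independent trials. *Discrete Mathematics* 6(1973): 391–398.

[15] Wu, Y., and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2019): 857–883.

[16] Yi, J., and You, L. Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184, 2026.
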